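# When Are Plug-in Estimators of Directionally Differentiable Functionals Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize when a plug-in estimator of a nondifferentiable parameter $\phi(\theta_0)$ is locally asymptotically minimax among all estimators. The model is locally asymptotically normal, $\theta_0$ is an efficiently estimable element of a Banach space, and $\phi$ is Hilbert space valued with a Lipschitz directional derivative. Let $\sigma^2$ be the largest classical efficiency bound over the linearizations of that derivative. Under quadratic loss, a plug-in estimator is minimax if and only if its maximal risk equals $\sigma^2$. This includes estimators with additive corrections, provided that corrections to $\theta_0$ lie in the support of its efficient limit. When the risk is larger, a small bootstrap extrapolation strictly lowers it. Both cases occur in leading examples. If the derivative is a supremum of three or more distinct linear functionals of equal variance, no such estimator is minimax. If it is the maximum of a process with independent increments, the uncorrected estimator is minimax for a large class of losses at once, however many ties there are. The latter case covers the gain from the best threshold policy and the optimal posted-price revenue.

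KEYWORDS: Directional differentiability, Local asymptotic minimaxity, Plug-in, Bias correction

## 1 Introduction

The value of the best treatment, the endpoint of an identified set and a curve projected onto a shape restriction can each be written as $\phi(\theta_0)$, with $\theta_0$ regular and $\phi$ a known map that has kinks. For differentiable $\phi$, inserting an efficient estimator of $\theta_0$ is optimal (van der Vaart, 1991). At a kink there is no regular or locally asymptotically unbiased estimator (Hirano and Porter, 2012), and one turns to local asymptotic minimax (LAM) risk.

Fang (2014) develops this approach for general directionally differentiable maps. He minimizes the risk over plug-in estimators and arrives at $\phi(\hat\theta_n+\hat u_n/r_n)$, where $\hat u_n$ is a correction and $r_n$ is the rate of convergence. This leaves open whether the resulting estimator is optimal once the restriction to plug-in estimators is dropped.

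We answer that question for quadratic loss, for every Hilbert space valued map with a Lipschitz directional derivative $\psi$. The benchmark is the largest classical efficiency bound $\sigma^2$ over the points at which $\psi$ is differentiable. We call it the Hájek bound. No estimator has smaller LAM risk. Theorem 3.1 shows that

$$\text{a plug-in estimator is LAM among all estimators}\iff\text{its LAM risk equals }\sigma^2. \tag{1.1}$$

The first stage may be any regular estimator whose limit lies in the support of the efficient Gaussian limit, and a further correction may be added outside $\phi$. Consequently, whenever the optimized plug-in risk exceeds $\sigma^2$, it also exceeds the true minimax risk. The theorem extends to every Lipschitz rule that is no more sensitive to the data than $\psi$, which includes bagged and softmax estimators. The proof is constructive: an affine combination of two plug-in estimators, one with a negative weight, does strictly better.

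We then decide which case holds for two families of real valued functionals.

- Suppose $\psi$ is a supremum of linear functionals of equal variance. Under quadratic loss, a minimax plug-in estimator exists exactly when there are at most two of them (Theorem 3.2). In particular, no monotone, translation equivariant rule is minimax for the largest of three or more equally precise normal means.
- Suppose $\psi$ is a maximum over a tie set on which the Gaussian limit has independent increments. Then the uncorrected estimator is LAM for all the symmetric monotone losses considered below, even with a continuum of ties. For Gauss–Markov limits with smooth coefficients, a covariance inequality is necessary and sufficient for it to be LAM at every tie set (Theorem 3.3).

We do not determine the minimax risk in the cases where plug-in estimators fail. The necessity statements are proved for quadratic loss only.

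Blumenthal and Cohen (1968) established minimaxity of the larger of two observations; see also Song (2014, Example 6). Song (2014, Theorems 1 and 2 of the arXiv version) states that a constant adjustment is minimax among all estimators for a class containing the maximum of any number of means. Theorem 3.2 shows that this cannot hold for three equally precise means under quadratic loss. Ponomarev (2022) studies adjustments inside and outside $\phi$ within a restricted class of estimators. Takatsu and Kuchibhotla (2024) derive lower bounds for arbitrary estimators of nondifferentiable functionals by smooth approximation. Our Lemma 2.1 is a bound of that kind and rests on Hájek (1972).

It is also known that plug-in estimators of particular functionals can have suboptimal rates in growing dimension (Cai and Low, 2011), and that smoothness of generalized Bayes rules makes kinked estimators inadmissible (Sacks, 1963). Neither fact settles minimaxity in a given problem. Our improved estimator extrapolates in the noise level, as in Cook and Stefanski (1994) and the bootstrap bias reduction of Koltchinskii and Zhilova (2021). The new step is to weigh the cost of this extrapolation against the exact scaling of the problem that comes from homogeneity of $\psi$.

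Section 2 describes the framework and the benchmark. Section 3 contains the main results, Section 4 applies them to threshold policies and pricing, and Section 5 concludes. Proofs are in the appendices.

## 2 Setup, Minimaxity and the Hájek Bound

### 2.1 Setup and Notation

Let $\mathbb D$ be a Banach space, $\mathbb E$ a separable Hilbert space, and $H$ a linear subspace of a separable Hilbert space. The data have law $P_{n,h}$ for some $h\in H$, and $\theta_n(h)\in\mathbb D$ is the corresponding parameter. Weak convergence and outer expectations are as in van der Vaart and Wellner (1996). Throughout, $Z,Z_1,Z_2,\dots$ are independent standard normal variables.

**Assumption 2.1** *$\log dP_{n,h}/dP_{n,0}=\Delta_{n,h}-\frac12\|h\|^2$. Under $P_{n,0}$, the finite dimensional laws of $\Delta_{n,\cdot}$ converge to those of a centered Gaussian process $\Delta$ with $E[\Delta_g\Delta_h]=\langle g,h\rangle_H$.*

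**Assumption 2.2** *(i) For some $r_n\to\infty$, $\theta_0\in\mathbb D$ and continuous linear $\theta_0':H\to\mathbb D$, we have $r_n\{\theta_n(h)-\theta_0\}\to\theta_0'(h)$ for every $h$.*

*(ii) There is an efficient estimator $\hat\theta_n$. That is, under every $P_{n,h}$, $r_n\{\hat\theta_n-\theta_n(h)\}$ converges weakly to a tight centered Gaussian element $\mathbb G$ with $\operatorname{Var}w(\mathbb G)=\|w\circ\theta_0'\|^2$ for all $w\in\mathbb D^*$.*

**Assumption 2.3** *The map $\phi:\mathbb D\to\mathbb E$ is Hadamard directionally differentiable at $\theta_0$: $\{\phi(\theta_0+t_nx_n)-\phi(\theta_0)\}/t_n\to\psi(x)$ whenever $t_n\downarrow0$ and $x_n\to x$. The derivative $\psi$ is Lipschitz.*

The map $\psi$ is automatically positively homogeneous. The support of $\mathbb G$ is the separable Banach space $\mathbb D_0\equiv\overline{\theta_0'(H)}$. It equals $\mathbb D$ when $\mathbb D$ is Euclidean and the efficient covariance matrix is nonsingular.

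#### 2.1.1 Examples

**Example 2.1** (Best Treatment). Let $\phi(\theta)=\max_j\theta^{(j)}$, with $\mathbb G$ nonsingular. If the first $k$ coordinates of $\theta_0$ are the ones tied for the maximum, then $\psi(x)=\max_{j\le k}x^{(j)}$. ■

**Example 2.2** (Size of an Effect). Let $\phi$ be a norm on $\mathbf R^d$ and $\theta_0=0$. Then $\psi=\phi$. ■

**Example 2.3** (Maximum of a Curve). Let $J$ be a compact interval, $\mathbb D=\ell^\infty(J)$ and $\phi(\theta)=\sup_J\theta$. This map is convex and Lipschitz, so Assumption 2.3 holds. Suppose that $\theta_0$ and the paths of $\mathbb G$ are continuous. Then on $\mathbb D_0$ the derivative is $\psi_T(x)\equiv\max_{t\in T}x(t)$, where $T=\arg\max\theta_0$ is the tie set. ■

**Example 2.4** (Shape Restrictions). Let $\mathbb D=\mathbb D_0=\mathbb E$, and suppose $\psi$ is the metric projection $\Pi_{\mathcal C}$ onto a closed convex cone $\mathcal C$. Fang (2014) obtains a derivative of this form for monotonized quantile curves. ■

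### 2.2 Local Asymptotic Minimaxity

Let $\mathcal L$ be the class of losses $\ell(y)=\rho(\|y\|)$ with $\rho\ge0$ nondecreasing and $\rho\wedge M$ Lipschitz for every $M$. For a possibly randomized estimator sequence $T_n$, define

$$\mathcal R_\ell(T_n)\equiv\sup_{M}\ \sup_{I\subset H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}E_{n,h}\big[\ell\big(r_n\{T_n-\phi(\theta_n(h))\}\big)\wedge M\big]. \tag{2.1}$$

This is the criterion of Fang (2014), with the usual truncation that avoids uniform integrability conditions. An estimator is *LAM* if it minimizes (2.1) over all sequences. We write $\mathcal R$ for the risk under $\ell(y)=\|y\|^2$, and $R^*$ for its infimum over all sequences.

**Definition 2.1.** A *generalized plug-in estimator* is $\phi(\tilde\theta_n)+\hat c_n/r_n$, where

- $r_n\{\tilde\theta_n-\theta_n(h)\}$ has the same weak limit, concentrated on $\mathbb D_0$, under every $P_{n,h}$, and
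- $\hat c_n$ converges in $P_{n,0}$-probability to a constant $c$.

The infimum of $\mathcal R$ over these estimators is denoted by $R_{\rm plug}$.

This class contains $\phi(\hat\theta_n+\hat u_n/r_n)$ when $\hat u_n\to u\in\mathbb D_0$ in probability. It also allows inefficient first stages. Corrections outside $\mathbb D_0$ evaluate $\phi$ in directions in which the parameter cannot move, and are not part of the definition.

A *rule* is a Lipschitz map $\delta:\mathbb D_0\to\mathbb E$. It *represents* $T_n$ if, for every $h$, the error $r_n\{T_n-\phi(\theta_n(h))\}$ converges weakly under $P_{n,h}$ to $\delta(x+\mathbb G)-\psi(x)$ with $x=\theta_0'(h)$. In that case

$$\mathcal R(T_n)=R(\delta)\equiv\sup_{x\in\mathbb D_0}E\|\delta(x+\mathbb G)-\psi(x)\|^2. \tag{2.2}$$

By the Delta method (Shapiro, 1991; Dümbgen, 1993), $\psi$ represents $\phi(\hat\theta_n)$. Every rule represents some estimator: extend it continuously to $\mathbb D$ by Dugundji's theorem and take $\phi(\theta_0)+\delta(r_n\{\hat\theta_n-\theta_0\})/r_n$. Hence $R^*\le R(\delta)$.

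### 2.3 The Hájek Bound

A Borel subset of $\mathbb D_0$ is *Gaussian null* if every nondegenerate Gaussian measure on $\mathbb D_0$, centered or not, gives it mass zero. A Lipschitz map from a separable Banach space to a Hilbert space has a continuous linear Gâteaux derivative outside such a set (Phelps, 1978). Write $\delta_x'$ for the derivative of a rule $\delta$ at $x$. The *Hájek bound* is

$$\sigma^2\equiv\sup\big\{E\|\psi'_x(\mathbb G)\|^2:\ \psi|_{\mathbb D_0}\text{ is Gâteaux differentiable at }x\big\}. \tag{2.3}$$

If $\psi$ is a supremum of linear functionals, $\sigma^2$ is the supremum of their variances (Lemma A.2).

**Lemma 2.1** *Let Assumptions 2.1–2.3 hold, and let $\psi|_{\mathbb D_0}$ be Gâteaux differentiable at $x$. Then $\mathcal R_\ell(T_n)\ge E[\ell(\psi_x'(\mathbb G))]$ for every $\ell\in\mathcal L$ and every $T_n$. In particular, $R^*\ge\sigma^2$.*

**Definition 2.2.** The *sensitivity* $S(\delta)$ of a rule is the least $S\ge0$ such that $E\|\delta_x'(\mathbb G)\|^2\le S^2$ outside a Gaussian null set. The rule is *nonamplifying* if $S(\delta)\le\sigma$.

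Translates of $\psi$ and their averages are nonamplifying. One example is the bagged, or flat-prior Bayes, rule $x\mapsto E\psi(x+\mathbb G)$. In Example 2.1, so is any function of the $k$ tied coordinates that is nondecreasing in each and equivariant under common shifts, because its gradient is a probability vector. Softmax rules are of this type.

## 3 Optimality of Plug-in Estimators

### 3.1 The Characterization

**Theorem 3.1** *Let Assumptions 2.1–2.3 hold and let the loss be quadratic.*

*(i) A generalized plug-in estimator, or any estimator represented by a nonamplifying rule, is LAM if and only if its risk equals $\sigma^2$.*

*(ii) We have $\sigma^2\le R^*\le R_{\rm plug}<\infty$. Moreover, $R^*=R_{\rm plug}$ if and only if $R_{\rm plug}=\sigma^2$.*

The theorem needs no convexity, piecewise linearity or finite dimension. It replaces a comparison with all estimators by the evaluation of one risk function.

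The idea is as follows. By homogeneity, multiplying the noise variance by $1+\epsilon$ multiplies the minimax risk by $1+\epsilon$. But a rule can be adapted to the larger noise by removing the additional bias, and we show that this costs at most about $\epsilon S(\delta)^2$. A minimax rule must therefore have $S(\delta)^2\ge R(\delta)$.

To state this precisely, let $\mathbb G'$ be an independent copy of $\mathbb G$. For $b,\lambda>0$, put $\tau=1+\lambda b$ and

$$\delta_{b,\lambda}(y)\equiv\tau^{-1/2}\Big\{(1+\lambda)\,\delta(\sqrt\tau y)-\lambda\,E\,\delta(\sqrt\tau y+\sqrt b\,\mathbb G')\Big\}. \tag{3.1}$$

**Proposition 3.1** *Let Assumptions 2.1–2.3 hold. For all $C,R_0,\eta>0$ there is $b_0>0$ with the following property. If $\delta$ is $C$-Lipschitz, $R(\delta)\le R_0$ and $0<b,\lambda<b_0$, then*

$$R(\delta_{b,\lambda})\le\frac{R(\delta)+\lambda b\,\{S(\delta)^2+\eta\}}{1+\lambda b}. \tag{3.2}$$

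*The bound also holds for the randomized rule that uses a single draw of $\mathbb G'$ in (3.1).*

For plug-in estimators the improved rule can be computed without knowing $\theta_0$ or estimating $\psi$. Let $\hat{\mathbb G}_n^*$ be a bootstrap or simulation draw such that $(r_n\{\hat\theta_n-\theta_n(h)\},\hat{\mathbb G}_n^*)$ converges weakly to $(\mathbb G,\mathbb G')$ under every $P_{n,h}$.

**Corollary 3.1** *Let Assumptions 2.1–2.3 hold. Let $T_n=\phi(\hat\theta_n+\hat u_n/r_n)+\hat c_n/r_n$, where $\hat u_n\to u\in\mathbb D_0$ and $\hat c_n\to c$ in $P_{n,0}$-probability. If $\mathcal R(T_n)>\sigma^2$, then for all sufficiently small fixed $b,\lambda>0$ the estimator*

$$\tilde T_n=(1+\lambda)\,\phi\Big(\hat\theta_n+\frac{\hat u_n}{r_n\sqrt\tau}\Big)-\lambda\,\phi\Big(\hat\theta_n+\frac{\hat u_n+\sqrt b\,\hat{\mathbb G}_n^*}{r_n\sqrt\tau}\Big)+\frac{\hat c_n}{r_n\sqrt\tau} \tag{3.3}$$

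*satisfies $\mathcal R(\tilde T_n)<\mathcal R(T_n)$.*

How small $b$ and $\lambda$ must be depends on the problem.

### 3.2 Suprema with Equal Variances

In symmetric or standardized problems, all linear pieces of $\psi$ are estimated with the same precision. For convex $\psi$ the criterion then depends only on the number of pieces.

**Theorem 3.2** *Let Assumptions 2.1–2.3 hold with $\mathbb E=\mathbf R$. Suppose $\psi(x)=\sup_{w\in W}w(x)$ on $\mathbb D_0$, for a bounded set $W\subset\mathbb D_0^*$.*

*(i) If $W$ has at most two elements, then $\phi(\hat\theta_n)$ is LAM for every $\ell\in\mathcal L$.*

*(ii) Suppose $W$ has at least three elements and $\operatorname{Var}w(\mathbb G)$ is the same for all $w\in W$. Then, under quadratic loss, no generalized plug-in estimator and no estimator represented by a nonamplifying rule is LAM. Moreover, $R^*<R_{\rm plug}$.*

Part (i) is essentially the result of Blumenthal and Cohen (1968). Part (ii) allows any correlations among the distinct functionals, and $W$ may be infinite.

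### 3.3 Attainability along Ordered Ties

A large number of ties need not prevent optimality. If the tied estimates differ by an accumulation of independent noise, classical efficiency theory continues to describe the worst case.

**Theorem 3.3** *Let Assumptions 2.1–2.2 hold in Example 2.3.*

*(i) Suppose that for $s\le t$ in the tie set $T$,*

$$\operatorname{Cov}(\mathbb G(s),\mathbb G(t))=a(s)a(t)v(s), \tag{3.4}$$

*where $a>0$ and $v\ge0$ are nondecreasing on $T$. Then $\sigma^2=\max_T\operatorname{Var}\mathbb G(t)$, and for all $x\in\mathbb D_0$ and $z\ge0$,*

$$P\big(|\psi_T(x+\mathbb G)-\psi_T(x)|>z\big)\le P(\sigma|Z|>z). \tag{3.5}$$

*Consequently $\phi(\hat\theta_n)$ is LAM for every $\ell\in\mathcal L$, with risk $E[\ell(\sigma Z)]$.*

*(ii) Suppose instead that (3.4) holds on all of $J$, with $a$ and $v$ positive and continuously differentiable and $v'>0$. Then $R(\psi_T)=\max_T\operatorname{Var}\mathbb G(t)$ for every nonempty compact $T\subset J$ if and only if*

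$$\operatorname{Cov}(\mathbb G(s),\mathbb G(t))\ge\min\{\operatorname{Var}\mathbb G(s),\operatorname{Var}\mathbb G(t)\}\quad\text{for all }s,t\in J. \tag{3.6}$$

In part (ii), $R(\psi_T)$ is the risk (2.2) with both rule and target equal to $\psi_T$. By Theorem 3.1, condition (3.6) thus characterizes the Gauss–Markov limits of this form for which $\phi(\hat\theta_n)$ is LAM under quadratic loss at every tie set. Independent increments correspond to $a\equiv1$ and give equality in (3.6).

### 3.4 Examples Revisited

Unless stated otherwise, the loss is quadratic.

**Example 2.1** (Continued). Suppose the $k$ tied coordinates have equal variances. A LAM generalized plug-in estimator exists if and only if $k\le2$. For $k\ge3$, no rule in these coordinates that is nondecreasing and equivariant under common shifts is minimax. ■

**Example 2.2** (Continued). Theorem 3.2(ii) applies for every $d\ge2$ to the Euclidean norm with $\mathbb G\sim N(0,I_d)$. It also applies to the $\ell^1$ norm when the coordinates of $\mathbb G$ are independent with arbitrary positive variances. ■

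**Example 2.3** (Continued). Consider the one-sided Kolmogorov distance $\sup_t\{F(t)-t\}$ at the uniform distribution on $[0,1]$. Here $\mathbb G$ is a Brownian bridge, $\sigma^2=1/4$ and $E(\max\mathbb G)^2=1/2$. The empirical distance is therefore not LAM, and (3.3) improves on it. ■

**Example 2.4** (Continued). Let $L$ be the closed linear span of $\mathcal C$. Appendix B shows that $\phi(\hat\theta_n)$ is LAM for every $\ell\in\mathcal L$, with risk $E[\ell(\Pi_L\mathbb G)]$. No correction term can lower its maximal risk. ■

## 4 Application to Threshold Policies and Pricing

Let $(X_i,Y_i)$ be i.i.d. with law $P$. Here $X\in[0,1]$ is an atomless priority score and $E[Y^2]<\infty$. Think of $Y$ as an unbiased signal of the gain from treatment, such as an inverse probability weighted outcome. Treating everyone with $X\le t$ gains $\theta_0(t)=E[Y1\{X\le t\}]$ over treating no one. The best threshold policy gains $V=\max_t\theta_0(t)$.

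Let $\hat\theta_n$ be the sample analog and $\hat V_n=\sup_t\hat\theta_n(t)$, the maximized empirical welfare gain (Kitagawa and Tetenov, 2018). The model is nonparametric: $H$ consists of the bounded mean-zero functions, and $P_{n,h}$ is the product of $n$ copies of $(1+h/\sqrt n)P$.

**Corollary 4.1** *Let $\bar t$ be the largest optimal threshold, and suppose $\sigma^2=E[Y^21\{X\le\bar t\}]-V^2$ is positive.*

*(i) $\hat V_n$ is LAM for every $\ell\in\mathcal L$, with risk $E[\ell(\sigma Z)]$, whatever the set of optimal thresholds.*

*(ii) If $\hat\sigma_n\to\sigma$ in probability, the interval $\hat V_n\pm z_{1-\alpha/2}\hat\sigma_n/\sqrt n$ has asymptotic coverage at least $1-\alpha$ under every $P_{n,h}$. No interval $T_n\pm z/\sqrt n$ with $z<z_{1-\alpha/2}\sigma$ has this property.*

A consistent $\hat\sigma_n$ is the sample analog at $\hat t_n=\sup\{t:\hat\theta_n(t)\ge\hat V_n-n^{-1/4}\}$.

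When $E[Y|X]=0$, all thresholds tie and $\sqrt n\hat V_n$ converges in law to $\sigma|Z|$. In the limit the estimator overshoots with probability one. Nevertheless, no correction for this winner's curse can reduce its maximal local risk.

**Remark 4.1.** The same conclusions hold for the optimal posted-price revenue $V=\max_p\,pP(X\ge p)$, with atomless valuations $X\in[0,1]$. For optimal prices $p\le p'$, the limiting covariance is $pp'P(X\ge p')-V^2=pV-V^2$. Thus (3.4) holds with $a\equiv1$, and $\sigma^2=V(\bar p-V)$ for the largest optimal price $\bar p$. ■

## 5 Conclusion

Under quadratic loss and a Lipschitz directional derivative, a generalized plug-in estimator is minimax exactly when the kinks add nothing to its worst-case risk. This is so for maxima of two linear functionals, for projections onto convex cones with a fully supported Gaussian limit, and for maxima along ties with independent increments. It fails for a supremum of three or more functionals of equal variance. Whenever it fails, an explicit extrapolation does better. The exact minimax risk in these cases remains to be found, as does the analog of Theorem 3.1 for other losses.

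## Appendix A Proofs of Main Results

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\Vert\xi\Vert_2$ | $(E\Vert\xi\Vert^2)^{1/2}$ for a random element $\xi$ |
| $\gamma$ | $\Vert\mathbb G\Vert_2$, which is finite by Fernique's theorem |
| $\langle w,w'\rangle$, $\lvert w\rvert$ | $E[w(\mathbb G)w'(\mathbb G)]$ and the associated norm on $\mathbb D_0^*$ |
| $w^\sharp$ | $E[w(\mathbb G)\mathbb G]\in\mathbb D_0$, so that $w'(w^\sharp)=\langle w,w'\rangle$ |

Since $\mathbb G$ has full support in $\mathbb D_0$, $|w|=0$ implies $w=0$. By the Hahn–Banach theorem, the elements $w^\sharp$ are therefore dense in $\mathbb D_0$.

We also use two standard series, each convergent almost surely and in $\|\cdot\|_2$ (Bogachev, 1998, Section 3.5). For an orthonormal basis $(e_i)\subset H$ of $\overline H$, the sum $\sum_iZ_i\theta_0'(e_i)$ has the law of $\mathbb G$. For a complete orthonormal system $(w_i)$ in $(\mathbb D_0^*,\langle\cdot,\cdot\rangle)$, we have $\mathbb G=\sum_iw_i(\mathbb G)w_i^\sharp$.

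**Proof of Lemma 2.1:** Put $\ell_M=\ell\wedge M$, $A=\psi_x'$ and $L_h=\exp(\Delta_h-\frac12\|h\|^2)$. For a prior $\pi$ on a finite dimensional subspace of $H$ and a map $\kappa:H\to\mathbb E$, let

$$\beta(\pi,\kappa)\equiv E\Big[\inf_{y\in\mathbb E}\int L_h\,\ell_M(y-\kappa(h))\,\pi(dh)\Big].$$

Let $\pi$ be finitely supported and fix $g\in H$. Bound the maximum in (2.1) from below by the $\pi$-average over the points $g+h$. Pass to $P_{n,0}$ using likelihood ratios, and minimize over the value of the estimator inside the expectation. The rescaled targets converge by Assumptions 2.2 and 2.3, and $\ell_M$ is Lipschitz, so they may be replaced by their limits. The infimum is then a nonnegative continuous function of the likelihood ratios. The portmanteau theorem gives

$$\mathcal R_\ell(T_n)\ge E\Big[\inf_y\sum_h\pi(h)L_{g+h}\,\ell_M\big(y-\psi(\theta_0'(g+h))\big)\Big]=\beta\big(\pi,\psi\circ\theta_0'(g+\cdot)\big).$$

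The equality holds because $L_{g+h}=L_g\exp(\Delta_h-\langle g,h\rangle_H-\frac12\|h\|^2)$, and under the measure with density $L_g$ the process $\Delta_h-\langle g,h\rangle_H$ has the original law of $\Delta$.

Choose $g_N\in H$ with $\|\theta_0'(g_N)-Nx\|\to0$. Homogeneity, the Lipschitz property and differentiability at $x$ give

$$\psi(\theta_0'(g_N+h))-\psi(Nx)\to A\theta_0'(h).$$

Adding a constant to $\kappa$ does not change $\beta$. Hence $\mathcal R_\ell(T_n)\ge\beta(\pi,A\theta_0')$ for all finitely supported $\pi$.

Now let $\pi=N(0,qI_m)$ on the span of $e_1,\dots,e_m$, and let finitely supported $\pi_j$ on that span converge weakly to $\pi$. For almost every realization, $h\mapsto L_h$ is bounded and continuous there, so $L_h\pi_j(dh)$ converges weakly to $L_h\pi(dh)$. The functions $h\mapsto\ell_M(y-A\theta_0'(h))$ are uniformly bounded and uniformly Lipschitz, so their integrals converge uniformly in $y$. By Fatou's lemma, $\mathcal R_\ell(T_n)\ge\beta(\pi,A\theta_0')$.

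The posterior under $\pi$ is normal with covariance $\frac q{1+q}I_m$. Anderson's lemma yields

$$\beta(\pi,A\theta_0')=E\Big[\ell_M\Big(\sqrt{\tfrac q{1+q}}\;A\sum_{i\le m}Z_i\theta_0'(e_i)\Big)\Big].$$

Let $q$, $m$ and $M$ increase in turn. ■

**Lemma A.1** *Fix $B,C,\eta>0$. There is $K<\infty$ with the following property. Let $f:\mathbb D_0\to\mathbb E$ be $C$-Lipschitz with $\|f(0)\|\le B$, and put $r(t)=E\|f(\sqrt t\,\mathbb G)\|^2$. Then for $1\le t_1<t_2<t_3\le2$,*

$$\Big|\frac{r(t_2)-r(t_1)}{t_2-t_1}-\frac{r(t_3)-r(t_2)}{t_3-t_2}\Big|\le\eta+K(t_3-t_1).$$

**Proof:** Write $\mathbb G=\mathbb G_1+\mathbb G_2$, where $\mathbb G_1=\sum_{i\le m}Z_i\theta_0'(e_i)$ and $\mathbb G_2$ is the independent remainder. By Jensen's inequality, $\|\mathbb G_j\|_2\le\gamma$. For $s,t\in[1,2]$, let

$$F(s,t)=E\|f(\sqrt s\,\mathbb G_1+\sqrt t\,\mathbb G_2)\|^2,$$

so that $r(t)=F(t,t)$. We have

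$$\big|\|f(y)\|^2-\|f(y')\|^2\big|\le C\|y-y'\|\,(2B+C\|y\|+C\|y'\|).$$

By the Cauchy–Schwarz inequality, $F$ is Lipschitz in $t$ with constant $C\|\mathbb G_2\|_2(B+3C\gamma)$. Choose $m$ so that this is at most $\eta/2$.

Next, $F(s,t)$ is the integral of $z\mapsto E\|f(\sum_{i\le m}z_i\theta_0'(e_i)+\sqrt t\,\mathbb G_2)\|^2$ against the $N(0,sI_m)$ density. The integrand grows at most quadratically, uniformly in $f$ and $t$. Differentiating the density twice gives $|\partial_s^2F|\le K$, with $K$ independent of $f$.

Each of the two difference quotients of $r$ is within $\eta/2$ of the corresponding quotient of $F(\cdot,t_2)$. The latter two differ by at most $K(t_3-t_1)$. ■

**Proof of Proposition 3.1:** By Jensen's inequality it suffices to treat the randomized rule. Write $S=S(\delta)$ and note that $S\le C\gamma$. Fix $x\in\mathbb D_0$ and set

$$f(y)=\delta(x+y)-\psi(x),\qquad r(t)=E\|f(\sqrt t\,\mathbb G)\|^2.$$

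Then $r(1)\le R(\delta)$ and $\|f(0)\|\le B\equiv\sqrt{R_0}+C\gamma$. Let

$$\xi=f(\sqrt\tau\,\mathbb G),\qquad \xi'=f(\sqrt\tau\,\mathbb G+\sqrt b\,\mathbb G').$$

By homogeneity of $\psi$, the error of the randomized rule at the parameter $x/\sqrt\tau$ is $\tau^{-1/2}\{(1+\lambda)\xi-\lambda\xi'\}$. In a Hilbert space,

$$\|(1+\lambda)\xi-\lambda\xi'\|^2=(1+\lambda)\|\xi\|^2-\lambda\|\xi'\|^2+\lambda(1+\lambda)\|\xi-\xi'\|^2.$$

Since $\tau-1=\lambda b$, the risk at $x/\sqrt\tau$, multiplied by $\tau$, equals

$$r(1)+\lambda b\Big\{\frac{r(\tau)-r(1)}{\tau-1}-\frac{r(\tau+b)-r(\tau)}{b}+(1+\lambda)\frac{\|\xi-\xi'\|_2^2}{b}\Big\}. \tag{A.1}$$

To bound the last term, let $Y_s=\sqrt\tau\,\mathbb G+s\mathbb G'$ for $0\le s\le\sqrt b$. The law of $x+Y_s$ is a nondegenerate Gaussian measure. So, almost surely, $\delta$ is differentiable at $x+Y_s$ and satisfies the sensitivity bound there. By Fubini's theorem and absolute continuity along lines,

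$$\xi'-\xi=\int_0^{\sqrt b}\delta'_{x+Y_s}(\mathbb G')\,ds\quad\text{almost surely.}$$

Gaussian regression gives

$$\mathbb G'=\frac s{\tau+s^2}Y_s+V_s,$$

where $V_s$ is independent of $Y_s$ and distributed as $\{\tau/(\tau+s^2)\}^{1/2}\mathbb G$. The first summand contributes at most $Cs\gamma$ to $\|\delta'_{x+Y_s}(\mathbb G')\|_2$. Conditioning on $Y_s$ shows that the second contributes at most $S$. Minkowski's inequality yields

$$\|\xi-\xi'\|_2\le\sqrt b\,(S+C\gamma\sqrt b). \tag{A.2}$$

Apply Lemma A.1 with $\eta/2$. Whenever $\tau+b\le2$, the braces in (A.1) are at most

$$\eta/2+K(1+\lambda)b+(1+\lambda)(S+C\gamma\sqrt b)^2.$$

This is at most $S^2+\eta$ once $b$ and $\lambda$ are below a threshold that depends on neither $\delta$ nor $x$. Taking the supremum over $x$ proves (3.2). ■

**Proof of Theorem 3.1:** Let $C$ be the Lipschitz constant of $\psi$. Lemma 2.1 and the bound $R(\psi)\le C^2\gamma^2$ give $\sigma^2\le R^*\le R_{\rm plug}<\infty$. They also give the "if" parts of (i) and (ii).

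Let $T_n$ be a generalized plug-in estimator with finite risk. By the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2), the limit of its first stage has the law of $\mathbb G+\mathbb U$ with $\mathbb U$ independent of $\mathbb G$. Here $\mathbb U\in\mathbb D_0$ almost surely, because $\mathbb G$ and $\mathbb G+\mathbb U$ are. Contiguity and the Delta method give

$$\mathcal R(T_n)=\sup_{x\in\mathbb D_0}E\|\psi(x+\mathbb G+\mathbb U)+c-\psi(x)\|^2.$$

Finiteness and the Lipschitz property imply that $\delta(y)\equiv E\psi(y+\mathbb U)+c$ is well defined and $C$-Lipschitz. Jensen's inequality gives $R(\delta)\le\mathcal R(T_n)$.

This rule is nonamplifying. Indeed, translates of Gaussian null sets are Gaussian null. By Fubini's theorem, for $y$ outside a Gaussian null set, $\psi|_{\mathbb D_0}$ is almost surely differentiable at $y+\mathbb U$. For such $y$, dominated convergence gives $\delta_y'=E\psi'_{y+\mathbb U}$, and Jensen's inequality gives $E\|\delta_y'(\mathbb G)\|^2\le\sigma^2$.

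Thus each estimator in (i) with finite risk has a nonamplifying rule $\delta$ with $R(\delta)\le\mathcal R(T_n)$. By Proposition 3.1, for small $b$ and $\lambda$,

$$R^*\le\frac{\mathcal R(T_n)+\lambda b(\sigma^2+\eta)}{1+\lambda b}. \tag{A.3}$$

If $\mathcal R(T_n)>\sigma^2$, take $\eta<\mathcal R(T_n)-\sigma^2$ to obtain $R^*<\mathcal R(T_n)$. Estimators with infinite risk are not LAM either. This proves (i).

Finally, suppose $R_{\rm plug}>\sigma^2$. Take $R_0=R_{\rm plug}+1$ and $\eta=(R_{\rm plug}-\sigma^2)/2$. One choice of $(b,\lambda)$ then gives (A.3) for all generalized plug-in estimators with risk at most $R_0$. Taking the infimum over them gives $R^*<R_{\rm plug}$. ■

**Proof of Corollary 3.1:** The nonamplifying rule $\delta=\psi(\cdot+u)+c$ represents $T_n$. By contiguity, the Delta method and homogeneity, the limiting error of $\tilde T_n$ is that of the single-draw version of $\delta_{b,\lambda}$. Apply Proposition 3.1 with $\eta<\mathcal R(T_n)-\sigma^2$. ■

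**Lemma A.2** *For a real valued rule, $S(\delta)$ is the least $S$ such that $|\delta(x+w^\sharp)-\delta(x)|\le S|w|$ for all $x\in\mathbb D_0$ and $w\in\mathbb D_0^*$. It also equals the supremum of $|\delta_x'|$ over all points of differentiability. If $\psi=\sup_{w\in W}w$, then $\sigma=\sup_{w\in W}|w|$.*

**Proof:** Outside a Gaussian null set, $|\delta'_y(w^\sharp)|=|\langle\delta_y',w\rangle|\le S(\delta)|w|$. By Fubini's theorem we may integrate this along the segment from $x+s\mathbb G$ to $x+s\mathbb G+w^\sharp$. Letting $s\downarrow0$ gives the inequality with $S=S(\delta)$.

Conversely, suppose the inequality holds with constant $S$. At any point of differentiability, differentiate in the direction $w^\sharp$ with $w=\delta_x'$. This gives $|\delta_x'|\le S$.

For $\psi=\sup_Ww$, the inequality holds with $S=\sup_W|w|$ by the Cauchy–Schwarz inequality. No smaller constant works, because $\psi(w^\sharp)-\psi(0)\ge|w|^2$ for $w\in W$. ■

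Write $e\preceq s$ if $P(|e|>z)\le P(s|Z|>z)$ for all $z\ge0$. The next lemma is a peakedness comparison of the type in Birnbaum (1948).

**Lemma A.3** *If $e\preceq s$ and $\xi\sim N(0,q^2)$ is independent of $e$, then $\xi+e\preceq(q^2+s^2)^{1/2}$.*

**Proof:** The function $p(y)=P(|\xi+y|>z)$ is even and nondecreasing in $|y|$. Hence $E\,p(e)\le E\,p(sZ)$. ■

**Proof of Theorem 3.2:** (i) The case of one element is immediate. Otherwise let $W=\{w_1,w_2\}$ and $d=w_1-w_2$. Write $w_j=w_0+c_jd$ with $\langle w_0,d\rangle=0$. Then

$$\psi(x+\mathbb G)-\psi(x)=w_0(\mathbb G)+e,$$

where $e$ is a function of $d(\mathbb G)$ and $|e|\le\max_j|c_j|\,|d(\mathbb G)|$. By Lemma A.3, the error is $\preceq\max_j|w_j|=\sigma$. Lemmas 2.1 and A.2 supply the matching lower bound $E[\ell(\sigma Z)]$.

(ii) Here $|w|=\sigma>0$ for all $w\in W$. We show that no nonamplifying rule has $R(\delta)\le\sigma^2$. Suppose that $\delta$ is such a rule. As in the proof of Proposition 3.1, $|\delta-\psi|\le B$ for some $B<\infty$.

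*Step 1: $\delta\ge\psi$.* Fix $w\in W$. By Lemma A.2, $s\mapsto\delta(x+sw^\sharp)-s\sigma^2$ is nonincreasing. It is bounded below by $w(x)-B$. Let $\delta_\infty(x)\le\delta(x)$ be its limit as $s\to\infty$.

The map $\delta_\infty$ is Lipschitz and satisfies the inequality of Lemma A.2 with constant $\sigma$. Also $\delta_\infty(x+sw^\sharp)=\delta_\infty(x)+s\sigma^2$ for all real $s$. If $\langle w',w\rangle=0$, it follows that

$$\delta_\infty(x+w'^\sharp)-\delta_\infty(x)\le\sigma\sqrt{|w'|^2+s^2\sigma^2}-s\sigma^2\to0\quad\text{as }s\to\infty.$$

The same holds for $-w'$. Therefore $\delta_\infty-w$ is invariant under a dense set of shifts, and so equals a constant $c$.

Since $\psi(sw^\sharp)=s\sigma^2$, the error of $\delta$ at the parameter $sw^\sharp$ converges to $w(\mathbb G)+c$. Fatou's lemma gives $\sigma^2+c^2\le\sigma^2$. Hence $\delta\ge\delta_\infty=w$. Take the supremum over $w\in W$.

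*Step 2: a second moment inequality.* Let $\mathcal K$ be the weak\* closed convex hull of $W$. It is weak\* compact and metrizable, and $|\cdot|$ is continuous on it by dominated convergence. By Milman's theorem its extreme points lie in the closure of $W$, so they have $|w|=\sigma$. Every element of $W$ is extreme, by strict convexity of $|\cdot|^2$.

Let $k$ minimize $|\cdot|$ over $\mathcal K$. Then $\langle w,k\rangle\ge|k|^2$ on $\mathcal K$. Define

$$\mathcal F=\{w\in\mathcal K:\langle w,k\rangle=|k|^2\},\qquad f=\sup_{w\in\mathcal F}(w-k)\ge0,\qquad\varrho^2=\sigma^2-|k|^2.$$

The set $\mathcal F$ is a closed face of $\mathcal K$, so every extreme point $\alpha$ of $\mathcal F-k$ has $|\alpha|=\varrho$. We claim that

$$E f(\mathbb G)^2\ge\varrho^2,\quad\text{strictly if $\mathcal F$ has at least three extreme points.} \tag{A.4}$$

Almost surely $f$ is differentiable at $\mathbb G$. Its derivative there is the unique maximizer in $\mathcal F-k$, which is an extreme point. Write $\mathbb G=\sum_iZ_iw_i^\sharp$, and let $\partial_i$ denote the derivative in the direction $w_i^\sharp$. Then $\sum_i(\partial_if(\mathbb G))^2=\varrho^2$. By homogeneity, $f(\mathbb G)=\sum_iZ_i\partial_if(\mathbb G)$, with convergence in mean square.

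For a nonnegative convex Lipschitz function $p$ on $\mathbf R$, integration by parts gives

$$E[Zp(Z)p'(Z)]=E[p'(Z)^2]+\int p\,\varphi\,dp',$$

where $\varphi$ is the standard normal density and $dp'$ is a nonnegative measure. Apply this to $p_i(z)=f(zw_i^\sharp+\sum_{j\ne i}Z_jw_j^\sharp)$ and sum over $i$:

$$Ef(\mathbb G)^2=\varrho^2+\sum_iE\int p_i\,\varphi\,dp_i'\ \ge\varrho^2. \tag{A.5}$$

If $\mathcal F-k$ has three extreme points, two of them satisfy $\alpha\ne\pm\alpha'$. On the segment from $\alpha^\sharp$ to $\alpha'^\sharp$,

$$f\ge\tfrac12(\varrho^2+\langle\alpha,\alpha'\rangle)>0.$$

At the endpoints $f=\varrho^2$, while at the midpoint $f\le\varrho|\alpha+\alpha'|/2<\varrho^2$. So $f$ is positive and not affine on this segment, and likewise on all nearby translates. Choose $w_1$ proportional to $\alpha-\alpha'$. Since $\mathbb G$ has full support, the first term of the sum in (A.5) is positive. This proves (A.4).

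*Step 3: a differential inequality.* The last step follows the method of Hodges and Lehmann (1951). By Step 1, $g\equiv\delta-k-f\ge0$. For $s\ge0$, let $x_s=-sk^\sharp$. Then $\psi(x_s)=-s|k|^2$, and $f$ is invariant under shifts by $x_s$. The error of $\delta$ at $x_s$ is therefore

$$k(\mathbb G)+f(\mathbb G)+g(x_s+\mathbb G).$$

Let $m(s)=Eg(x_s+\mathbb G)$, which is finite and nonnegative. By the Cameron–Martin formula, $m$ is differentiable and $m'(s)=-E[k(\mathbb G)g(x_s+\mathbb G)]$. Also $k(\mathbb G)$ is independent of $f(\mathbb G)$, because $k$ is orthogonal to $\mathcal F-k$. Since $f,g\ge0$, the risk bound at $x_s$ implies

$$\sigma^2\ge|k|^2-2m'(s)+Ef(\mathbb G)^2+m(s)^2.$$

Equivalently,

$$2m'(s)\ge m(s)^2+\{Ef(\mathbb G)^2-\varrho^2\}\quad\text{for all }s\ge0. \tag{A.6}$$

If $\mathcal F=\mathcal K$, the term in braces is positive by (A.4). If $\mathcal F\ne\mathcal K$, then $g\ge\psi-k-f$ is positive on a nonempty open set, so $m(0)>0$. In either case $m(s)>0$ for all $s>0$. Then (A.6) gives $(1/m)'\le-1/2$ on $(0,\infty)$, which is impossible.

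So no nonamplifying rule has risk at most $\sigma^2$. By Theorem 3.1 and its proof, none of the estimators in (ii) is LAM.

It remains to exclude $R_{\rm plug}=\sigma^2$. In that case there would be nonamplifying rules $\delta_j$ with a common Lipschitz constant and $R(\delta_j)\to\sigma^2$. They are pointwise bounded and $\mathbb D_0$ is separable, so a subsequence converges pointwise. By Lemma A.2 and Fatou's lemma, the limit is nonamplifying with risk at most $\sigma^2$, a contradiction. Theorem 3.1(ii) now gives $R^*<R_{\rm plug}$. ■

**Proof of Theorem 3.3:** (i) Lemma A.2 gives the value of $\sigma$. By continuity of paths, it suffices to prove (3.5) for finite sets $t_1<\dots<t_m$ in $T$.

Write $\mathbb G(t_j)=a_j(\xi_1+\dots+\xi_j)$, where $a_j=a(t_j)$ and the $\xi_j$ are independent centered normal variables with $\operatorname{Var}(\xi_1+\dots+\xi_j)=v(t_j)$. Subtract a constant from $x$ so that $\max_jx(t_j)=0$, and define $y_j$ by $x(t_j)=a_j(y_1+\dots+y_j)$. Let

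$$Q_j(y)=\max_{i\ge j}(y_j+\dots+y_i),$$

so that $Q_1(y)=0$. For real numbers $z_j$ and $0<a_j\le a_m$, we have $|\max_ja_jz_j|\le a_m|\max_jz_j|$. The absolute error is therefore at most $a_m|e_1|$, where $e_j=Q_j(y+\xi)-Q_j(y)$.

The recursion of Lindley (1952), $Q_j(y)=y_j+\max\{Q_{j+1}(y),0\}$, gives $e_m=\xi_m$ and

$$e_j=\xi_j+\tilde e_{j+1},\qquad|\tilde e_{j+1}|\le|e_{j+1}|.$$

Here $\tilde e_{j+1}$ depends only on $\xi_{j+1},\dots,\xi_m$. Backward induction with Lemma A.3 gives $e_1\preceq v(t_m)^{1/2}$. Since $a_m^2v(t_m)\le\sigma^2$, this proves (3.5). Hence $\mathcal R_\ell(\phi(\hat\theta_n))\le E[\ell(\sigma Z)]$, and Lemmas 2.1 and A.2 show that no estimator does better.

(ii) The closed sets $\{a'\ge0\}$ and $\{(av)'\le0\}$ are disjoint, since $a,v,v'>0$.

Suppose they cover $J$. By connectedness, one of them is all of $J$. If $a$ is nondecreasing, then (3.6) holds and the proof of (i) applies to every $T$. If $av$ is nonincreasing, the same is true after reversing the order of $J$ and replacing $(a,v)$ by $(av,1/v)$.

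Otherwise there is an interior point $t_0$ with

$$a'(t_0)<0<(av)'(t_0). \tag{A.7}$$

Then (3.6) fails for distinct points close to $t_0$. We show that the risk condition fails too, for $T=[t_0,t_0+\eta]$ with $\eta$ small. Below, $a$, $v$ and their derivatives are evaluated at $t_0$ unless an argument is shown.

On $T$, write $\mathbb G(t)=a(t)\{\xi+\mathbb B(v(t)-v)\}$, where $\mathbb B$ is a Brownian motion independent of $\xi\sim N(0,v)$. Let $N=\max_T\{\mathbb G(t)-\mathbb G(t_0)\}$, and let $\hat t$ be the smallest maximizer.

As $\eta\downarrow0$, the process $\eta^{-1/2}\{\mathbb G(t_0+\eta s)-\mathbb G(t_0)\}$ converges weakly in $C[0,1]$ to $a\sqrt{v'}\,\mathbb B(s)$. The fourth moment of its supremum norm stays bounded. The Brownian maximum on $[0,1]$ has second moment one, and its location is unique with mean $1/2$. Therefore

$$EN^2=a^2v'\eta+o(\eta),\qquad E[\hat t-t_0]=\eta/2+o(\eta).$$

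Given $\mathbb B$, the variable $N$ is a convex Lipschitz function of $\xi$, with derivative $a(\hat t)-a$ almost everywhere. Gaussian integration by parts gives $E[\xi N]=va'\eta/2+o(\eta)$. The risk at $x=0$ is thus

$$E(a\xi+N)^2=a^2v+a(av)'\eta+o(\eta).$$

On the other hand,

$$\max_T\operatorname{Var}\mathbb G(t)=a^2v+\max\{0,\ a(av)'+aa'v\}\,\eta+o(\eta).$$

By (A.7), the risk is strictly larger for small $\eta$. ■

## Appendix B Results for the Examples

**Example 2.4** (Shape Restrictions). Since $\Pi_{\mathcal C}=\Pi_{\mathcal C}\Pi_L$ and $\Pi_{\mathcal C}$ is 1-Lipschitz,

$$\|\Pi_{\mathcal C}(x+\mathbb G)-\Pi_{\mathcal C}(x)\|\le\|\Pi_L\mathbb G\|.$$

For the lower bound, let $(c_j)$ be dense in $\mathcal C$ and put $x^*=\sum_j2^{-j}c_j/(1+\|c_j\|)$. If $y$ is a finite linear combination of the $c_j$, then $x^*+sy\in\mathcal C$ for small $|s|$. For $y'\in L^\perp$ it follows that $\Pi_{\mathcal C}(x^*+s(y+y'))=x^*+sy$.

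Such directions $y+y'$ are dense and $\Pi_{\mathcal C}$ is Lipschitz. Hence $\Pi_{\mathcal C}$ has Gâteaux derivative $\Pi_L$ at $x^*$, and Lemma 2.1 gives the lower bound $E[\ell(\Pi_L\mathbb G)]$. ■

**Proof of Corollary 4.1:** The class $\{Y1\{X\le t\}\}$ is Donsker. Assumptions 2.1 and 2.2 hold with $r_n=\sqrt n$ and $\theta_0'(h)(t)=E[Y1\{X\le t\}h]$ (van der Vaart and Wellner, 1996, Sections 3.10–3.11). Since $X$ is atomless, $\theta_0$ and the paths of $\mathbb G$ are continuous.

For optimal thresholds $s\le t$, we have $\theta_0(s)=\theta_0(t)=V$. Therefore

$$\operatorname{Cov}(\mathbb G(s),\mathbb G(t))=E[Y^21\{X\le s\}]-V^2.$$

This is (3.4) with $a\equiv1$, so Theorem 3.3(i) proves (i).

By contiguity, $\hat\sigma_n\to\sigma$ in probability under every $P_{n,h}$. Coverage then follows from (3.5) and the portmanteau theorem. For the last claim, apply the lower bound in (i) to Lipschitz losses increasing to $1\{|y|>z\}$. The worst-case asymptotic noncoverage of $T_n\pm z/\sqrt n$ is at least $P(\sigma|Z|>z)$, which exceeds $\alpha$. ■
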